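# Limits of Non-Parametric Tests of Relative Similarity with Shrinking Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative similarity test decides which of two generative models is closer to a reference distribution. With a fixed kernel, the RelativeMMD test resolves differences of order $m^{-1/2}$ from samples of size $m$. We determine how much of this survives for criteria that need a shrinking bandwidth, such as the log-likelihood.

We observe $m$ reference points and $n$ simulations from each model. The densities live on the $d$-dimensional torus, are bounded below, and have known Hölder smoothness $t>0$ (reference) and $s>0$ (models). For every non-degenerate analytic integral divergence we find the minimax separation rate, with no logarithmic gap. For Bregman divergences, including Kullback–Leibler and squared $L_2$, the rate is
$$m^{-1/2}+n^{-1/2}+n^{-\frac{4s}{4s+d}}+(mn)^{-\frac{s+t}{2s+2t+d}}.$$
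For every other such divergence it contains the further term $m^{-4t/(4t+d)}$, which no amount of simulation removes. This gives the exact order of the simulation budget needed for resolution $m^{-1/2}$. We also construct, for $d\ge3$, two equally good smooth models between which the Gaussian Parzen-window comparison, with a common bandwidth in the uniformly consistent range, falsely rejects with probability tending to one whenever $m\le n=o(m^{(d+2)/4})$.

## 1. Introduction

This article takes up two questions raised by Bounliphone et al. (2016). Their relative similarity test is based on the difference of two Maximum Mean Discrepancy (MMD) estimates that share a reference sample. For a fixed kernel, and outside degenerate cases, this difference is asymptotically normal at rate $m^{-1/2}$.

The first question is whether the same can be achieved for likelihoods, which for implicit generative models are commonly estimated by Parzen windows. Bounliphone et al. note that the behaviour of relative tests is unknown once the bandwidth shrinks. The second question is whether other two-sample criteria, in particular those behind graph-based tests, admit relative versions. In both cases the reference data are scarce while the models can be simulated at will, so the answer should treat $m$ and $n$ separately.

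We answer both questions for Hölder densities on the torus that are bounded below. With reference smoothness $t$ and model smoothness $s$, likelihoods can be compared at resolution $m^{-1/2}$ if and only if
$$n\gtrsim m^{\gamma},\qquad \gamma=\max\Big\{1,\ \frac12+\frac d{8s},\ \frac d{2(s+t)}\Big\}.\tag{1}$$
The same holds for the squared $L_2$ distance, which is the zero-bandwidth limit of the normalized Gaussian $\mathrm{MMD}^2$. For the divergence estimated by graph-based tests, resolution $m^{-1/2}$ is impossible when $t<d/4$, even if both models are known exactly.

When likelihoods can be evaluated, the entropy of the reference cancels and the comparison is a test for a mean (Vuong, 1989; Gao et al., 2025). When they cannot, the closest work is that of Gerber and Polyanskiy (2024). They find the trade-off between $m$ and $n$ under the promise that the reference equals, or is near, one of the models. For $s=t$ our two non-parametric terms have the same form as their trade-off. We make no such promise, and decide the sign of a small difference between two possibly large divergences.

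Our problem is also one of functional estimation. For a single density on an interval, the optimal rate is due to Birgé and Massart (1995) and Kerkyacharian and Picard (1996). For Rényi-type divergences with equal sample sizes and smoothness $s<d/4$, Krishnamurthy et al. (2014) obtain $n^{-3s/(2s+d)}$ against a lower bound of $n^{-4s/(4s+d)}$. Krishnamurthy et al. (2015) treat the $L_2$ distance, and Berrett and Samworth (2023) give efficient estimators in the root-$n$ regime. Our upper bound covers every positive smoothness and every ratio of sample sizes. It exploits a cancellation that is lost if the two divergences are analysed separately.

The estimator uses a truncated higher-order expansion, an idea from Kerkyacharian and Picard (1996) and Robins et al. (2017). The new step is Lemma 9. It shows that, whatever the sample sizes and smoothness indices, no term of order three or more is harder to estimate than the pairs it contains. The lower bound uses random-sign mixtures as in Birgé and Massart (1995) and Robins et al. (2009).

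Section 2 states the problem. Section 3 constructs the test and gives its asymptotic distribution. Section 4 proves the matching lower bound, and Section 5 treats Parzen windows. The bias and variance calculations are in Appendix A.

## 2. Motivation and Background Material

We observe independent i.i.d. samples $X_m$, $Y_n$ and $Z_n$ from densities $p$, $q_1$ and $q_2$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $D$ be a divergence.

**Problem (Relative similarity).** How small a positive value of $\Delta=D(p,q_1)-D(p,q_2)$ can be reliably distinguished from $\Delta\le0$?

### 2.1 Divergences between smooth densities

Let $\|g\|_{C^s}$ be the maximum of the sup norms of the derivatives of $g$ up to order $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $L>1$, and let $\Sigma(s)$ be the set of densities $g\ge 1/L$ with $\|g\|_{C^s}\le L$. We assume $p\in\Sigma(t)$ and $q_1,q_2\in\Sigma(s)$, where $s,t>0$ are known.

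**Definition.** A *regular divergence* is $D(p,q)=\int F(p(x),q(x))\,dx$, where $F\ge0$ is real analytic on $(0,\infty)^2$, $F(u,u)=0$, and $F_{11}(1,1)>0$. Subscripts denote partial derivatives. The divergence is *Bregman* if $F(u,v)=\Lambda(u)-\Lambda(v)-\Lambda'(v)(u-v)$ for some $\Lambda$.

Since $F_1$ and $F_2$ vanish on the diagonal,
$$F_{22}(1,1)=-F_{12}(1,1)=F_{11}(1,1)>0.\tag{2}$$
For the same reason, $D$ is Bregman exactly when $F_{11}(u,v)$ does not depend on $v$: take $\Lambda''=F_{11}$ and integrate twice from $u=v$.

The Kullback–Leibler (KL) divergence, with $F=u\log(u/v)-u+v$, is Bregman. For it, $\Delta=\int p\log(q_2/q_1)$ is the difference of expected log-likelihoods. The squared $L_2$ distance is also Bregman. The squared Hellinger distance is not, and neither is the Henze–Penrose divergence, with $F=(u-v)^2/(2u+2v)$. The latter determines the limit of the Friedman–Rafsky statistic on balanced samples (Henze and Penrose, 1999).

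### 2.2 Statistical hypothesis testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimax separation* $\varepsilon^*(m,n)$ is the infimum of those $\varepsilon$ for which some test, uniformly over $\Sigma(t)\times\Sigma(s)^2$, has Type I error at most $\alpha$ and Type II error at most $\beta$ for
$$\mathcal H_0:\Delta\le0\qquad\text{versus}\qquad\mathcal H_1:\Delta\ge\varepsilon .$$
Constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, may depend on the functional, $d$, $L$, $\alpha$, $\beta$ and the smoothness indices. They never depend on the sample sizes.

## 3. A relative test of similarity for regular divergences

It is convenient to estimate a general functional $T(f)=\int G(f_1,\dots,f_R)$, with $G\in C^\infty((0,\infty)^R)$. We have independent samples of sizes $n_a$ from laws $P_a$ with densities $f_a\in\Sigma(s_a)$, $s_a>0$. Write $a\sim b$ if $\partial_a\partial_bG\not\equiv0$, allowing $a=b$, and put
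$$N=\min_a n_a,\qquad \rho_{ab}=(n_an_b)^{-\frac{s_a+s_b}{2s_a+2s_b+d}}.$$

Our problem is the case $f=(p,q_1,q_2)$ and $G(u,v,w)=F(u,v)-F(u,w)$. Up to exchanging the models, its interacting pairs are $(1,2)$ and $(2,2)$, together with $(1,1)$ if and only if $D$ is not Bregman.

### 3.1 The statistic

Let $s_*=\min_a s_a$ and $\ell=\lceil\max_a s_a\rceil$, and set
$$\tau=\frac{s_*}{16(d+\ell)},\qquad M=\lceil1/\tau\rceil,\qquad \bar\nu=2+\frac d{s_*},\qquad \eta=\frac1{2M\bar\nu},$$
$$\rho=\max\Big\{N^{-1/(2-\tau)},\ \max_{a\sim b}\rho_{ab}\Big\},\qquad\delta=\rho^\tau .$$
Note that $\eta\le\tau<1/16$, and that $\rho\to0$ as $N\to\infty$.

**Smoothing.** Take an even $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with integral one and vanishing moments of orders $1,\dots,\ell$. For $j\ge0$, let $S_j$ be convolution with $2^{jd}\varphi(2^j\cdot)$, and let $S_{-1}=0$. These operators are uniformly bounded on $L_2$, $L_\infty$ and $C^{s_a}$. Taylor's formula gives
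$$\|g-S_jg\|_\infty\le C2^{-js_a}\|g\|_{C^{s_a}}.\tag{3}$$

**Data splitting.** Reserve $\lceil\sqrt N\rceil$ points from each sample. The pilot estimate $\tilde f_a$ is $S_J$ applied to their empirical measure, where $J=\lfloor\log_2N/(8(d+\ell))\rfloor$. Let $\hat P_a$ be the empirical measure of the remaining points. Divide those points into $M$ nearly equal blocks, with empirical measures $\hat P_a^{(1)},\dots,\hat P_a^{(M)}$.

**Patterns.** A *pattern* $\pi$ of order $k\ge2$ consists of a position $i^*\in\{1,\dots,k\}$ and integer levels $j_i\ge0$ for $i\ne i^*$. Let $j_{i^*}$ be the least integer that makes $i^*$ the first position at which $(j_1,\dots,j_k)$ is maximal. Define
$$A_i=S_{j_i}-S_{j_i-1}\quad(i\ne i^*),\qquad A_{i^*}=I-S_{j_{i^*}-1}.$$
For Hölder functions $g_1,\dots,g_k$,
$$\prod_i g_i=\sum_\pi\prod_iA_ig_i.\tag{4}$$
To see this, expand each $g_i=\sum_j(S_j-S_{j-1})g_i$, which converges absolutely by (3). Group the products by the first position of maximal level, and sum over the level at that position. At most $k(j+1)^{k-1}$ patterns have $j_{i^*}=j$, and at most two do when $k=2$.

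Given $\mathbf a=(a_1,\dots,a_k)\in\{1,\dots,R\}^k$ and a pattern, put
$$K_i=2^{j_id},\qquad\mu_i=s_{a_i}/d,\qquad\sigma_i=\min(\delta,K_i^{-\mu_i}).$$
For $k=2$ we *keep* the pattern if $K_1^{-\mu_1}K_2^{-\mu_2}\ge\rho$. For $k\ge3$ we keep it if $\prod_i\sigma_i\ge\rho^{1+\eta}$.

Identifying densities with measures, define
$$\begin{aligned}\hat T={}&\int G(\tilde f)+\sum_a\int\partial_aG(\tilde f)\,d(\hat P_a-\tilde f_a)\\&+\sum_{k=2}^M\frac1{k!}\sum_{\mathbf a}\sum_{\pi\text{ kept}}\int\partial_{\mathbf a}G(\tilde f)\prod_{i=1}^kA_i\big(\hat P^{(i)}_{a_i}-\tilde f_{a_i}\big).\end{aligned}\tag{5}$$
In each product, the factor at $i^*$ is a signed measure and the others are continuous functions, so the integral is well defined. If some pilot is not strictly positive, set $\hat T=0$.

### 3.2 Asymptotic distribution and test

**Theorem 1 (Linear expansion).** Uniformly over $f_a\in\Sigma(s_a)$, there are events $\mathcal E$ whose probability tends to one as $N\to\infty$ such that, for large $N$,
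$$\hat T-T(f)=\sum_a\int\partial_aG(f)\,d(\hat P_a-P_a)+\mathrm{Rem},\qquad\mathbb E[\mathrm{Rem}^2\,\mathbf 1_{\mathcal E}]\le C\rho^2 .$$

The proof is in Appendix A. For the relative similarity problem, write $\hat\Delta$ for $\hat T$. Let
$$V=\sum_a n_a^{-1}\operatorname{Var}_{P_a}[\partial_aG(f)],$$
and let $\hat V$ be the same expression with $\hat P_a$ and $\tilde f$ in place of $P_a$ and $f$.

**Corollary 2.** Let $D$ be regular, and let $N\to\infty$ with $\max_{a\sim b}\rho_{ab}=o(N^{-1/2})$. Along any sequence of triples in $\Sigma(t)\times\Sigma(s)^2$ with $\liminf NV>0$,
$$(\hat\Delta-\Delta)/\sqrt{\hat V}\ \xrightarrow{d}\ \mathcal N(0,1).$$
Hence $1-\Phi(\hat\Delta/\sqrt{\hat V})$ is an asymptotically valid $p$-value along such sequences, where $\Phi$ is the standard normal CDF. For the KL divergence, if $n/m^\gamma\to\infty$ with $\gamma$ as in (1), then
$$\hat\Delta=\frac1m\sum_{i=1}^m\log\frac{q_2(x_i)}{q_1(x_i)}+o_P(m^{-1/2}).$$

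*Proof.* Here $\rho=o(N^{-1/2})$, so the remainder in Theorem 1 is negligible. The linear part is a sum of independent centered terms of size $O(1/N)$, with total variance $V(1+o(1))$. Lindeberg's theorem therefore applies. The pilots are uniformly consistent (Appendix A.1), so $N(\hat V-V)\to0$ in probability.

For KL, $\partial_1G(f)=\log(q_2/q_1)$, whose mean under $p$ is $\Delta$. If $n/m^\gamma\to\infty$, then $\rho$ and $n^{-1/2}$ are both $o(m^{-1/2})$. Restoring the pilot observations changes the sample mean by $o_P(m^{-1/2})$. ∎

With enough simulations, the statistic thus agrees to first order with Vuong's, which requires the exact likelihoods.

## 4. No test has a better rate

**Theorem 3 (Minimax separation).** Let $D$ be regular, $d\ge1$, $s,t>0$ and $L>1$. Whenever $\min(m,n)$ exceeds a constant,
$$\varepsilon^*(m,n)\asymp m^{-1/2}+n^{-1/2}+n^{-\frac{4s}{4s+d}}+(mn)^{-\frac{s+t}{2s+2t+d}}+\mathbf 1\{D\text{ is not Bregman}\}\,m^{-\frac{4t}{4t+d}}.$$
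The first and last terms remain lower bounds if the test is given $q_1$ and $q_2$.

Comparing each term with $m^{-1/2}$ gives the simulation budget.

**Corollary 4.** In the setting of Theorem 3, let $m,n\to\infty$. If $D$ is Bregman, then $\varepsilon^*=O(m^{-1/2})$ if and only if $n\gtrsim m^\gamma$. Otherwise, $\varepsilon^*=O(m^{-1/2})$ if and only if both $n\gtrsim m^\gamma$ and $t\ge d/4$.

**Remark.** For Lipschitz densities in dimension eight, order $m^2$ simulations are necessary and sufficient to compare likelihoods at resolution $m^{-1/2}$. For the Hellinger and Henze–Penrose divergences, the resolution never improves beyond $m^{-1/3}$.

The proof uses two lemmas. The first provides a suitable point on the boundary of $\mathcal H_0$.

**Lemma 5.** There is a $C^\infty$ triple $f^0$, satisfying the bounds that define $\Sigma(t)\times\Sigma(s)^2$ strictly, such that:

1. $\Delta(f^0)=0$.
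2. The functions $\partial_1G(f^0)$ and $\partial_2G(f^0)$ are not constant.
3. At $x=0$, $\partial_1\partial_2G(f^0)$ and $\partial_2^2G(f^0)$ are nonzero. So is $\partial_1^2G(f^0)$, if $D$ is not Bregman.

*Proof.* Let $\xi$ be the first coordinate of $x$, and take
$$p^0=1+c_1\cos4\pi\xi,\qquad q^0_{1,2}=1+c_2\cos4\pi\xi\pm c_3\cos2\pi\xi .$$
Translation by $1/2$ in $\xi$ fixes $p^0$ and exchanges the models, which gives the first claim.

The value $(u,v,w)$ of the triple at $\xi=0$ can be any point near $(1,1,1)$. Its value at $\xi=1/2$ is then $(u,w,v)$. Choose $v\ne w$. If $D$ is not Bregman, analyticity lets us also require $F_{11}(u,v)\ne F_{11}(u,w)$.

By (2), $F_{12}$ and $F_{22}$ do not vanish near $(1,1)$. This gives the third claim. It also gives $F_1(u,v)\ne F_1(u,w)$ and $F_2(u,v)\ne F_2(u,w)$. Comparing $\xi=0$ with $\xi=1/2$ now gives the second claim. ∎

For densities $g,g'$ with respect to a common measure, let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance.

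**Lemma 6.** Let $U_+,U_-$ be positive densities with respect to a probability measure, with $\mathbb E[U_\lambda U_{\lambda'}]=e^{\lambda\lambda'\chi}$ for $\lambda,\lambda'=\pm1$. Let $U'_\pm$ satisfy the same on a second space, with parameter $\chi'$. If $\chi,\chi'\le1$, then
$$H^2\Big(\frac{U_++U_-}2,1\Big)\le\chi^2,\qquad H^2\Big(\frac{U_+U'_++U_-U'_-}2,\frac{U_+U'_-+U_-U'_+}2\Big)\le128\,\chi\chi' .$$

*Proof.* Put $E=(U_++U_-)/2$ and $O=(U_+-U_-)/2$, and define $E',O'$ likewise. The first distance is at most $\mathbb E(E-1)^2=\cosh\chi-1\le\chi^2$.

The densities in the second distance are $EE'\pm OO'$, so it is at most $2\,\mathbb E[O^2/E]\,\mathbb E[O'^2/E']$. Finally,
$$O^2/E\le(\sqrt{U_+}-\sqrt{U_-})^2\le2(U_+-1)^2+2(U_--1)^2,$$
and the right side has mean $4(e^\chi-1)\le8\chi$. ∎

*Proof of Theorem 3.* Let $r$ be the claimed rate. Theorem 1 and Chebyshev's inequality give $|\hat\Delta-\Delta|\le Cr$ with probability at least $1-\min(\alpha,\beta)$. Rejecting when $\hat\Delta>Cr$ shows that $\varepsilon^*\le3Cr$. We prove the lower bound one term at a time.

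**Step 1: the parametric terms.** For $a=1,2$, let $g_a=\partial_aG(f^0)-\int\partial_aG(f^0)$, which is nonzero by Lemma 5. Replace $f_a^0$ by $f_a^0+\theta g_a$. For small $\theta$ the triple stays in the class, and
$$\Delta=\theta\|g_a\|_2^2+O(\theta^2).\tag{6}$$
The squared Hellinger distance between the laws of the data is at most $Cn_a\theta^2$. Taking $\theta$ to be a small multiple of $n_a^{-1/2}$ gives $\varepsilon^*\ge cn_a^{-1/2}$.

**Step 2: two priors.** Let $(a,b)$ be $(1,2)$ or $(2,2)$, or $(1,1)$ in the non-Bregman case. We must show $\varepsilon^*\ge c\rho_{ab}$. By Step 1 we may assume $\rho_{ab}^2\ge\max(1/n_a,1/n_b)$.

Let $K$ be the least $d$-th power of an integer with $K\ge(n_an_b)^{d/(2s_a+2s_b+d)}$. Then
$$K\asymp n_an_b\rho_{ab}^2\ge\max(n_a,n_b)\ge\rho_{ab}^{-2}.\tag{7}$$

Put $f^\theta=(p^0,q_1^0+\theta g_2,q_2^0)$. By Lemma 5 and (6), we can fix a cube $Q$ and constants $\theta_0,c_0>0$ with three properties:

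- For $|\theta|\le\theta_0$, the triple $f^\theta$ satisfies the class bounds strictly.
- $\Delta(f^{-\theta_0})<0<\Delta(f^{\theta_0})$.
- $\partial_a\partial_bG$ has constant sign and modulus at least $c_0$ within distance $c_0$ of $\{f^\theta(x):x\in Q,\ |\theta|\le\theta_0\}$.

Divide $Q$ into $K$ equal cubes. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_l$ be its copy on cube $l$, with the same height. Put $\Psi=\sum_l\lambda_l\psi_l$, where the $\lambda_l$ are independent uniform signs. Set $z_a=\kappa K^{-s_a/d}$ and $z_b=\kappa K^{-s_b/d}$, so that $z_az_b\asymp\kappa^2\rho_{ab}$.

The priors $\Pi_+$ and $\Pi_-$ modify $f^\theta$ as follows.

- If $a\ne b$, then $\Pi_\pm$ adds $z_a\Psi$ to density $a$ and $\pm z_b\Psi$ to density $b$.
- If $a=b$, then $\Pi_+$ adds $z_a\Psi$ to density $a$, and $\Pi_-$ changes nothing.

Each perturbation has Hölder norm at most $C\kappa$. Both priors are therefore supported on the class when $\kappa$ is a small constant.

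**Step 3: the priors fall on opposite sides of zero.** Let $\bar\Delta_\pm$ be the mean of $\Delta$ under $\Pi_\pm$. At a point of cube $l$, the integrand of $\bar\Delta_+-\bar\Delta_-$ is a central second difference of $G$. It equals a value of $\partial_a\partial_bG$ near $f^\theta(x)$, multiplied by $2z_az_b\psi_l^2$ if $a\ne b$ and by $\frac12z_a^2\psi_l^2$ if $a=b$. Thus
$$|\bar\Delta_+-\bar\Delta_-|\ge c\kappa^2\rho_{ab}\qquad\text{for all }|\theta|\le\theta_0 .$$
Both means are continuous in $\theta$ and converge uniformly to $\Delta(f^\theta)$ as $K\to\infty$. We can therefore choose a deterministic $\theta$, common to both priors, with $\bar\Delta_++\bar\Delta_-=0$.

Under either prior, $\Delta$ is a constant plus $K$ independent terms of size at most $C(z_a+z_b)/K$. Its standard deviation is at most $C(z_a+z_b)K^{-1/2}$, which is $o(\rho_{ab})$ by (7). With probability tending to one, one prior therefore gives $\Delta\le0$ and the other gives $\Delta\ge c\kappa^2\rho_{ab}/4$.

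**Step 4: the priors cannot be distinguished.** Replace the sample sizes by independent Poisson variables with twice their values as means. The original test can still be run with probability tending to one. The data in different cubes are now independent. Outside $Q$, and in unperturbed samples, their law is the same under both priors.

In cube $l$, take the law under $f^\theta$ as the dominating measure. Given $\lambda_l=\pm1$, a perturbed sample $a$ has likelihood ratio $U_\pm=\prod(1\pm z_a\psi_l/f_a^\theta)$, the product being over its points in that cube. The exponential formula for Poisson processes verifies the hypothesis of Lemma 6 with
$$\chi=2n_az_a^2\int\psi_l^2/f_a^\theta\le Cn_az_a^2/K .$$
This tends to zero by (7), and the same holds for sample $b$. Summing Lemma 6 over the cubes, the two mixtures satisfy
$$H^2\le Cn_an_bz_a^2z_b^2/K\le C\kappa^4 .$$
For small $\kappa$ and large samples, the two worst-case errors of any test sum to at least $1-C\kappa^2-o(1)>\alpha+\beta$. Hence $\varepsilon^*\ge c\rho_{ab}$.

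In Step 1 with $a=1$, and in Steps 2–4 with $(a,b)=(1,1)$, the models are deterministic and identical under the two hypotheses. Revealing them changes nothing. ∎

## 5. Relation to Parzen-window comparisons

Let $k_h$ be the periodized Gaussian density with covariance $h^2I$. Let $\hat q_1,\hat q_2$ be its convolutions with the empirical measures of $Y_n,Z_n$. The Parzen statistic is
$$\hat\Delta_{\rm Pz}=\frac1m\sum_{i=1}^m\log\frac{\hat q_2(x_i)}{\hat q_1(x_i)} .$$
Each log-likelihood has a smoothing bias and a sampling bias, both familiar from Hall (1987). One might hope that these cancel between equally good models. The following example shows that they can instead reinforce each other.

**Theorem 7.** For $d\ge3$ there are positive $C^\infty$ densities with $\mathrm{KL}(p\|q_1)=\mathrm{KL}(p\|q_2)$ and the following property. Suppose $m\to\infty$ and $m\le n=o(m^{(d+2)/4})$. For any deterministic bandwidths with $h\to0$ and $nh^d/\log n\to\infty$,
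$$\sqrt m\,\hat\Delta_{\rm Pz}\to+\infty\quad\text{in probability.}$$
Any rejection threshold of order $m^{-1/2}$ therefore has Type I error tending to one.

*Proof.* Take $p=1$. For a positive smooth density $q$, let $q_h=k_h*q$ and $W=(\hat q-q_h)/q_h$. Bernstein's inequality on a grid of size polynomial in $n$ gives $\|W\|_\infty\to0$ in probability. Hence
$$\int\log\hat q=\int\log q_h+\int W-\big(\tfrac12+o_P(1)\big)\int W^2 .$$

Since $q_h=q+\frac{h^2}2\nabla^2q+o(h^2)$ uniformly, integration by parts gives
$$\int\log q_h=\int\log q+\frac{h^2}2\int|\nabla\log q|^2+o(h^2).$$
The term $\int W$ is a centered average of the bounded function $k_h*(1/q_h)$, so it is $O_P(n^{-1/2})$.

For the quadratic term,
$$\mathbb E\int W^2=\frac1n\int\frac{k_h^2*q-q_h^2}{q_h^2}=\frac{(4\pi)^{-d/2}}{nh^d}\Big(\int\frac1q+o(1)\Big).$$
Moreover, $\int W^2=n^{-2}\sum_{i,j}\Gamma(y_i,y_j)$ for a degenerate kernel satisfying $|\Gamma(y,y')|\le C(1+k_{\sqrt2h}(y-y'))$. Its variance is thus at most $C(n^{-3}h^{-2d}+n^{-2}h^{-d})=o((nh^d)^{-2})$.

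Averaging over $X_m$ in place of integrating adds $O_P(m^{-1/2})$. Consequently
$$\hat\Delta_{\rm Pz}=\Delta+(B_1+o_P(1))h^2+\frac{B_2+o_P(1)}{nh^d}+O_P(m^{-1/2}),\tag{8}$$
where
$$B_1=\frac12\int\big(|\nabla\log q_2|^2-|\nabla\log q_1|^2\big),\qquad B_2=\frac{(4\pi)^{-d/2}}2\int\Big(\frac1{q_1}-\frac1{q_2}\Big).$$

Let $q_1$ be any non-constant positive smooth density. The functionals $\int q$, $\int\log q$ and $\int1/q$ have linearly independent gradients $1$, $1/q_1$ and $-1/q_1^2$ at $q_1$. Apply the inverse function theorem to perturbations in the span of these gradients. It gives a non-constant positive smooth density $\bar q$ with
$$\int\log\bar q=\int\log q_1,\qquad\int1/\bar q<\int1/q_1 .$$

Put $q_2(x)=\bar q(jx)$ for a large integer $j$. This preserves the three integrals and multiplies $\int|\nabla\log\bar q|^2$ by $j^2$. So $\Delta=0$ and $B_1,B_2>0$. Since $h^2+(nh^d)^{-1}\ge n^{-2/(d+2)}$ for every $h$, and $\sqrt m\,n^{-2/(d+2)}\to\infty$, the claim follows from (8). ∎

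On the same triple, the test of Corollary 2, constructed with any $s=t>d/4$, has asymptotically exact level already at $n=m$.

## 6. Conclusion

For Hölder densities on the torus that are bounded below, we have found the best possible resolution of a relative similarity test under every regular divergence. Simulation can compensate for a rough reference exactly when the divergence is Bregman. Likelihood and zero-bandwidth MMD then need the same budget $m^\gamma$, while Gaussian Parzen windows can need polynomially more. Our test uses the smoothness indices, and we make no claim about its running time or about the dependence of the constants on $d$.

## Appendix A. Detailed Derivations of the Bias and Variance

This appendix proves Theorem 1. Throughout, $N$ is large.

### A.1 The pilot estimates and the Taylor expansion

Each empirical Fourier coefficient of a pilot sample has standard deviation at most $N^{-1/4}$. Hence
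$$\mathbb E\|\tilde f_a-S_Jf_a\|_{C^{s_a}}\le CN^{-1/4}\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^\ell|\hat\varphi(2^{-J}\omega)|\le CN^{-1/4}2^{J(d+\ell)}\le CN^{-1/8}.$$
By (3), $\|f_a-S_Jf_a\|_\infty\le CN^{-2\tau}$. Put $e_a=f_a-\tilde f_a$, and define
$$\mathcal E=\{\|e_a\|_\infty\le N^{-\tau}\text{ and }\|e_a\|_{C^{s_a}}\le C\text{ for all }a\}.$$
Markov's inequality shows that $\mathbb P(\mathcal E)\to1$ uniformly.

From now on we condition on pilots for which $\mathcal E$ holds. They take values in $[1/(2L),2L]$, where the derivatives of $G$ up to order $M+1$ are bounded. Since $\rho\ge1/N$, we have $\|e_a\|_\infty\le\delta$. Together with (3), this gives for every pattern
$$\|A_ie_{a_i}\|_\infty\le C\sigma_i .\tag{9}$$

Since $\delta^{M+1}\le\rho$, Taylor's theorem and (4) give
$$T(f)=\int G(\tilde f)+\sum_a\int\partial_aG(\tilde f)e_a+\sum_{k=2}^M\frac1{k!}\sum_{\mathbf a}\sum_\pi\int\partial_{\mathbf a}G(\tilde f)\prod_iA_ie_{a_i}+O(\rho).\tag{10}$$
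The first-order terms of (5) and (10) differ by $\sum_a\int\partial_aG(\tilde f)\,d(\hat P_a-P_a)$. Replacing $\tilde f$ by $f$ here costs at most $C\delta^2/N\le C\rho^{2+\tau}$ in mean square.

It remains to treat one fixed $k\ge2$ and one $\mathbf a$ with $\partial_{\mathbf a}G\not\equiv0$. For such an $\mathbf a$, we have $a_i\sim a_{i'}$ whenever $i\ne i'$.

### A.2 Bias from the discarded patterns

By (9), a pattern contributes at most $C\prod_i\sigma_i$ to (10). For $k=2$, the discarded patterns are bounded by two geometric series whose first terms are below $\rho$.

For $k\ge3$, consider first the patterns with $2^{-j_{i^*}s_*}\ge\rho^2$. There are $O(\log^k(1/\rho))$ of them, and each discarded one contributes at most $C\rho^{1+\eta}$. All remaining patterns are discarded. Together they contribute at most
$$C\sum_{j:\,2^{-js_*}<\rho^2}(j+1)^{k-1}2^{-js_*}\le C\rho\sum_{j\ge0}(j+1)^{k-1}2^{-js_*/2}\le C\rho .$$
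The total bias is thus $O(\rho)$. For every $k\ge2$, the number of kept patterns is $O(\log^k(1/\rho))$.

### A.3 Variance of one pattern

Write
$$A_i(\hat P^{(i)}_{a_i}-\tilde f_{a_i})=A_ie_{a_i}+\zeta_i,\qquad\zeta_i=A_i(\hat P^{(i)}_{a_i}-P_{a_i}).$$
The $\zeta_i$ are centered, and they are independent because they use different blocks. The estimation error of a pattern is the sum, over nonempty $\mathcal S\subseteq\{1,\dots,k\}$, of
$$Z_{\mathcal S}=\int\partial_{\mathbf a}G(\tilde f)\prod_{i\notin\mathcal S}A_ie_{a_i}\prod_{i\in\mathcal S}\zeta_i .$$

**Lemma 8.** For every pattern and every nonempty $\mathcal S$,
$$\mathbb EZ_{\mathcal S}^2\le C\,\frac{\prod_{i\notin\mathcal S}\sigma_i^2}{\max_{i\in\mathcal S}K_i}\prod_{i\in\mathcal S}\frac{K_i}{n_{a_i}} .$$

*Proof.* Choose $i_0\in\mathcal S$ of maximal level, taking $i_0=i^*$ if $i^*\in\mathcal S$. Let $g$ be the product of all factors other than $\zeta_{i_0}$. It is a continuous function independent of $\zeta_{i_0}$.

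Since $\varphi$ is even, $Z_{\mathcal S}$ is a centered empirical average of $A_{i_0}g$ over one block. The sampling density is bounded by $L$, and $A_{i_0}$ is bounded on $L_2$. Therefore
$$\mathbb E[Z_{\mathcal S}^2\mid g]\le C\|g\|_2^2/n_{a_{i_0}} .$$
For $i\ne i^*$, the convolution kernel of $A_i$ has squared $L_2$ norm at most $CK_i$. Hence $\mathbb E\zeta_i(x)^2\le CK_i/n_{a_i}$ for every $x$. Independence and (9) now give the required bound on $\mathbb E\|g\|_2^2$. ∎

### A.4 Pairs control all higher orders

**Lemma 9.** Let $v\ge2$, and let $\mu_i>0$ and $\nu_i\ge1$, for $1\le i\le v$, satisfy
$$\nu_i+\nu_{i'}\ge2+\frac1{\mu_i+\mu_{i'}}\qquad(i\ne i').\tag{11}$$
Then for all $u_1\ge\dots\ge u_v\ge0$,
$$\sum_{i=2}^vu_i\le\Big(\sum_{i=1}^v\mu_iu_i\Big)\sum_{i=1}^v(\nu_i-1).$$

*Proof.* Both sides are linear in $u$. It therefore suffices to treat vectors consisting of $l$ ones followed by zeros. The case $l=1$ is trivial.

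For $l\ge2$, average (11) over the pairs in $\{1,\dots,l\}$. Convexity of $x\mapsto1/x$ gives
$$\frac2l\sum_{i\le l}(\nu_i-1)\ge\Big(\frac2l\sum_{i\le l}\mu_i\Big)^{-1}.$$
The right side of the claim is therefore at least $l^2/4$, and $l^2/4\ge l-1$. ∎

To apply the lemma, write $K_i=\rho^{-u_i}$ and
$$\nu_i=\min\Big\{\bar\nu,\ \frac{\log n_{a_i}}{\log(1/\rho)}\Big\}.$$
Then $n_{a_i}\ge\rho^{-\nu_i}$, and the definition of $\rho$ gives $\nu_i\ge2-\tau$. Before the cap at $\bar\nu$, condition (11) is exactly the inequality $\rho_{a_ia_{i'}}\le\rho$. If either index is capped, (11) holds because $\bar\nu=2+d/s_*$.

We bound the terms $Z_{\mathcal S}$ of the kept patterns in three cases.

**Case $|\mathcal S|=1$.** At least one factor lies outside $\mathcal S$, so Lemma 8 gives $\mathbb EZ_{\mathcal S}^2\le C\delta^2/N\le C\rho^{2+\tau}$.

**Case $|\mathcal S|=k=2$.** Lemma 8 gives $\mathbb EZ_{\mathcal S}^2\le C\min(K_1,K_2)/(n_{a_1}n_{a_2})$. Kept patterns have $\min(K_1,K_2)\le\rho^{-1/(\mu_1+\mu_2)}$. The resulting bounds on the standard deviations form two geometric progressions. By (11), their sum is at most
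$$C\big(\rho^{\,\nu_1+\nu_2-1/(\mu_1+\mu_2)}\big)^{1/2}\le C\rho .$$

**Case $|\mathcal S|\ge2$ and $k\ge3$.** Define $y$ by $\prod_{i\notin\mathcal S}\sigma_i=\rho^y$, so that $y\ge\tau(k-|\mathcal S|)$. Put $B=\sum_{i\in\mathcal S}(\nu_i-1)$, which lies in $[0,M\bar\nu]$. The pattern is kept and $\sigma_i\le K_i^{-\mu_i}$, so
$$\sum_{i\in\mathcal S}\mu_iu_i\le1+\eta-y .$$
Order the indices of $\mathcal S$ by decreasing level. Lemmas 8 and 9 then give $\mathbb EZ_{\mathcal S}^2\le C\rho^{E}$, where
$$E=2y+|\mathcal S|+B-(1+\eta-y)B=|\mathcal S|+2y+(y-\eta)B .$$
If $|\mathcal S|\ge3$, then $E\ge3-\eta M\bar\nu=5/2$. If $|\mathcal S|=2$, then $y\ge\tau\ge\eta$, so $E\ge2+2\tau$.

In the first and third cases there are $O(\log^k(1/\rho))$ terms, each with root mean square at most $C\rho^{1+\tau/2}$. By Minkowski's inequality, the total error of the kept patterns has root mean square $O(\rho)$. Together with A.1 and A.2, this proves Theorem 1. ∎
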